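# The Optimal Linear Rate of Deterministic Inexact Proximal Point Methods with Large Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator on an infinite-dimensional Hilbert space, with inverse Lipschitz continuous at zero, globally and with modulus $a$. Suppose that proximal subproblems with a fixed parameter $c$ are solved under the relative error test of Solodov and Svaiter, with a fixed tolerance $\delta\in(0,1)$ and with $\varepsilon$-enlargements allowed. We determine the smallest worst-case error that any deterministic method, with unlimited memory, can reach after $k$ subproblems, provided that $\delta(c/a)^2$ exceeds an absolute constant or that $\delta^2c/a\ge100$. This error is exactly $\rho^k$, where $\rho^2$ is the minimum of an explicit rational function of one variable. The first condition is sharp up to the constant: if $c/a$ is large and $\delta(c/a)^2$ is small, the optimal two-step error is less than the square of the optimal one-step error.

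**Keywords:** Maximal monotone operator, proximal point method, enlargement, linear convergence, lower bound.

## 1 Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. Our subject is the inclusion

$$0\in T(x).\tag{1}$$

Proximal methods approach (1) through the subproblems $0\in cT(y)+y-x$, where $x$ is the current iterate and $c>0$. To describe their inexact solution we use the enlargement of [2]:

$$T^\varepsilon(y)=\{v\mid \langle v-v',y-y'\rangle\ge-\varepsilon\ \text{ whenever } v'\in T(y')\}.$$

Fix $\delta\in(0,1)$. We call $(y,v,\varepsilon)$, with $\varepsilon\ge0$, an *admissible answer* at $x$ if it passes the test of Solodov and Svaiter [12]:

$$v\in T^\varepsilon(y),\qquad \|cv+y-x\|^2+2c\varepsilon\le\delta^2\|y-x\|^2.\tag{2}$$

Rockafellar's classical method [11] requires $\varepsilon=0$ and moves to $y$. The hybrid method of [12] accepts every admissible answer and moves to $x-cv$.

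We assume that $T$ has a zero $x^*$ satisfying the global form of Rockafellar's condition,

$$v\in T(y)\ \Rightarrow\ \|y-x^*\|\le a\|v\|.\tag{3}$$

Put $t=c/a$ and $\mu=(1+t^2)^{-1/2}$. In [13], Solodov and Svaiter proved that the hybrid method converges with the factor

$$\tilde\theta=\frac{\mu+\delta}{1+\mu\delta},\tag{4}$$

which is smaller than their estimate for the classical method. They left open how far these estimates can be improved.

We study this question for all ways of using the information in (2). A *deterministic method* starts at $x^0$ and chooses $x^{k+1}$ as an arbitrary function of $a,c,\delta$ and of the answers received at $x^0,\dots,x^k$. Define

$$W_k=\inf_{\text{methods}}\ \sup\ \|x^k-x^*\|.$$

The supremum is over all $T$ satisfying (3) with $\|x^0-x^*\|\le1$, and over all admissible answers. Let

$$\rho^2=\min_{\lambda>0}\ \frac{(1+\lambda^2)\big(\delta^2t+(1-\delta^2)\lambda\big)}{\lambda\big(t^2+t\lambda+(1-\delta^2)\lambda^2\big)}.\tag{5}$$

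Our main result is that, in infinite dimension,

$$W_k=\rho^k\ \text{ for all }k,\qquad\text{if }\ \delta t^2\ge C_0\ \text{ or }\ \delta^2t\ge100,$$

where $C_0$ is an absolute constant. In this range nothing is gained by remembering earlier subproblems. In contrast, $W_2<W_1^2$ when $t$ is large and $\delta t^2$ is small.

For fixed $\delta$ and $t\to\infty$ we have $\rho\sim\delta\sqrt{2/t}$. Meanwhile (4) tends to $\delta$, and the classical factor is $O(1/t)$. So for large $t$, every deterministic method that must accept enlargements is slower in the worst case than the classical method.

Several related sharp results are known. Tao and Yuan [14] and Gu and Yang [4] found tight factors under Rockafellar's condition for the relaxed method with exact subproblems. Barré, Taylor and Bach [1] gave tight analyses of inexact proximal methods for convex minimization. For exact resolvents of monotone and strongly monotone operators, Park and Ryu [10] determined the optimal residual over all deterministic methods; see also [6].

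The closest result in spirit is that of Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [5], who showed that gradient descent is exactly optimal under a restricted secant inequality and an upper error bound. Like them, we use a resisting oracle [9] that keeps the solution on a shrinking sphere. In their class, each answer is constrained only by the solution. Here monotonicity couples the answers, and each inclusion $v\in T^\varepsilon(y)$ constrains the whole graph of $T$. The main task is to fit all worst-case answers into one operator without loss.

Section 2 proves the upper bound $W_k\le\rho^k$. Section 3 proves the matching lower bound. Section 4 shows that the threshold for $\delta$ has the right order.

## 2 Linear convergence of a one-step method

Replacing $T,v,\varepsilon,c$ by $aT,av,a\varepsilon,t$, we assume from now on that $a=1$ and $c=t$. For $\lambda>0$ write

$$b=1-\delta^2,\quad s=\delta^2t,\quad V=t+b\lambda,\quad N=t^2+\lambda V,\quad M(\lambda)=\frac{(1+\lambda^2)(s+b\lambda)}{\lambda N}.$$

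The function $M$ tends to $\infty$ at $0$, and tends to $1$ from below at $\infty$. Hence the minimum in (5) is attained, and $0<\rho<1$.

For an answer $(y,v,\varepsilon)$ at $x$, put

$$z=x-x^*,\qquad d=x-y,\qquad p=y-x^*,\qquad q=\frac{p-\lambda v}{1+\lambda^2},\qquad w=v+\lambda q.\tag{6}$$

Then $p=q+\lambda w$. For arbitrary $q',w'$, let $\Delta q=q'-q$ and $\Delta w=w'-w$. Expanding $\langle\lambda w-\Delta q,-\lambda q-\Delta w\rangle$ gives

$$\begin{aligned}\langle p-q',v-w'\rangle+\tfrac\lambda2\big(\|w'\|^2-\|q'\|^2\big)={}&\tfrac\lambda2\big(\|v\|^2-(1+\lambda^2)\|q\|^2\big)\\&+\Big[\langle\Delta q,\Delta w\rangle+\tfrac\lambda2\big(\|\Delta w\|^2-\|\Delta q\|^2\big)\Big].\end{aligned}\tag{7}$$

This identity will serve for both bounds. We first use it to extend (3) to the enlargement, in the manner of the Brøndsted–Rockafellar property [3].

**Lemma 1** *If (3) holds and $v\in T^\varepsilon(y)$, then for every $\lambda>0$,*

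$$\|p-\lambda v\|^2\le(1+\lambda^2)\big(\|v\|^2+2\varepsilon/\lambda\big).\tag{8}$$

**Proof.** Let $\alpha>0$ solve $\alpha-1/\alpha=2/\lambda$. The square bracket in (7) equals $\frac\lambda2\langle\Delta w+\alpha\Delta q,\Delta w-\Delta q/\alpha\rangle$. By Minty's theorem [8], $T+\alpha I$ is onto. So we can choose $w'\in T(x^*+q')$ with $\Delta w+\alpha\Delta q=0$, and the bracket vanishes. The left side of (7) is at least $-\varepsilon$, by (3) and the definition of $T^\varepsilon$. This is (8). □

Until the end of Section 3, $\lambda$ denotes a minimizer of $M$.

**Theorem 1** *Suppose that (3) holds with $a=1$, that $(y^k,v^k,\varepsilon_k)$ is admissible at $x^k$, and that*

$$x^{k+1}=x^k-(1-\rho^2)(x^k-y^k+\lambda v^k).\tag{9}$$

*Then $\|x^{k+1}-x^*\|\le\rho\|x^k-x^*\|$.*

**Proof.** Omit the index, and put $n=d+\lambda v$, so that $z-n=p-\lambda v$. Comparing coefficients shows that

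$$\lambda t\|v\|^2+\delta^2\|d\|^2-\|tv-d\|^2=\frac{t(s+b\lambda)\|n\|^2-\|Vd-t^2v\|^2}{N}.\tag{10}$$

By (2), the left side is at least $\lambda t(\|v\|^2+2\varepsilon/\lambda)$. Thus (8) gives $\|z-n\|^2\le\rho^2\|n\|^2$. Therefore

$$\|z-(1-\rho^2)n\|^2-\rho^2\|z\|^2=(1-\rho^2)\big(\|z-n\|^2-\rho^2\|n\|^2\big)\le0.\qquad\square$$

**Remark.** The hybrid step itself cannot improve on (4). The planar rotation, which is also the extremal example in [14, 4], shows this. Take $\mathcal H=\mathbb C$ and $T(y)=iy$. Set $r=\delta\mu(1+it)$, $v=(1+r)/t$, $y=-iv$ and $x=y+1$. Then $(y,v,0)$ is admissible at $x$, and

$$x=(1+\delta\mu)(1-i/t),\qquad x-tv=-i(1+\delta/\mu)/t.$$

Hence $|x-tv|=\tilde\theta|x|$. Multiplying by complex scalars repeats this at every iteration.

## 3 A lower bound for all deterministic methods

We now show that no deterministic method improves on (9), unless $\delta$ is of order $t^{-2}$ or smaller.

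**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ be infinite-dimensional, and suppose that $\delta^2t\ge100$ or $\delta t^2\ge C_0$. For every deterministic method there are a maximal monotone operator satisfying (3), with $\|x^0-x^*\|=1$, and admissible answers such that*

$$\|x^k-x^*\|\ge\rho^k\qquad\text{for all }k\ge0.$$

*Consequently $W_k=\rho^k$. The operator can be taken single-valued and Lipschitz continuous.*

We begin with an answer for which Theorem 1 is an equality. For orthonormal vectors $e,f$, put

$$d=t^2e,\qquad v=Ve,\qquad z=N\sqrt{1-\rho^2}\,\big(\sqrt{1-\rho^2}\,e+\rho f\big).\tag{11}$$

Define $\varepsilon$ by equality in the second relation of (2). Let $p=z-d$, and define $q,w$ by (6). Here $n=Ne$, $\|z-n\|=\rho N$ and $Vd=t^2v$. So (10) shows that (8) is an equality, that is,

$$\varepsilon=\tfrac\lambda2\big((1+\lambda^2)\|q\|^2-\|v\|^2\big).\tag{12}$$

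**Lemma 2** *In (11) we have $\|w\|=\|q\|$. Put $\gamma=\langle w,q\rangle/\|q\|^2$, and let $t\ge100$. Then*

$$\rho^2\le\frac{2(s+b)}{t^2}\le\frac2t,\qquad \lambda-\frac3t\le\gamma\le\lambda\le1.03.$$

*Moreover:*

*(i) If $s\ge100$, then $\gamma\ge1-2/s$.*

*(ii) If $s<100$, then $\rho\le15/t$. Uniformly as $\delta t^2\to\infty$ in this range, $\rho/\lambda\to0$ and $\gamma/\lambda\to1$, and eventually $s\ge\lambda^3/4$.*

**Proof.** The equation $M'(\lambda)=0$ reads

$$\frac{s}{s+b\lambda}=\frac{2\lambda^2}{1+\lambda^2}-\frac{\lambda(t+2b\lambda)}{N}.\tag{13}$$

Let $E=b+s/\lambda$. From $q=(z-n)/(1+\lambda^2)$ we get $\langle q,e\rangle=-E$ and $\|q\|^2=NE/(1+\lambda^2)$. Subtracting (13) from $1$ and multiplying by $NE$ gives $(1-\lambda^2)\|q\|^2=bN-\lambda E(t+2b\lambda)$. Hence

$$\|w\|^2-\|q\|^2=V^2-2\lambda VE-(1-\lambda^2)\|q\|^2=V^2-bN-t\lambda E=0.$$

Also $\gamma=\lambda-(1+\lambda^2)V/N$. Since $tV\le N$,

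$$\lambda-(1+\lambda^2)/t\le\gamma\le\min\{\lambda,1\}.\tag{14}$$

The bound on $\rho$ follows from $\rho^2\le M(1)$. If $\lambda\ge t$, then $M(\lambda)\ge(s+b\lambda)/(2t+b\lambda)\ge1/3$, which is impossible. If $1\le\lambda<t$, then $M(\lambda)\ge\lambda(s+b)/(3t^2)$, so $\lambda\le6$. Using (14) twice now gives $\lambda\le1.37$ and then $\lambda\le1.03$. Thus $\gamma\ge\lambda-3/t$.

Dropping the last term of (13) gives

$$s(1-\lambda^2)\le2b\lambda^3.\tag{15}$$

If $\lambda\le1$, this yields $1-\lambda\le b/s$, so $\gamma\ge1-b/s-2/t\ge1-2/s$. If $\lambda>1$, then (14) gives $\gamma\ge1-2/t$. This proves (i).

In (ii), the bound on $\rho$ is immediate. By (15), $\lambda^3\ge\min\{1,s\}/8$. Hence $(\lambda t)^3\ge\min\{t^3,(\delta t^2)^2\}/8\to\infty$, which gives the two limits. The last term of (13) is at most $2\lambda/t$, so eventually $s/(s+b\lambda)\ge\lambda^2/2$. Eventually also $b=1-s/t\ge1/2$, and then $s\ge\lambda^3/4$. □

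Under the hypotheses of Theorem 2, with $C_0$ large, we therefore have $t\ge100$, $\gamma>0$ and $\varepsilon=\lambda^2\gamma\|q\|^2>0$. Put $\psi_0=\arccos\gamma$. Since $w=Ve+\lambda q$ and $\langle q,f\rangle>0$, the rotation through $\psi_0$ from $e$ towards $f$ takes $w$ to $q$.

**Proof of Theorem 2.**

*Step 1: hiding the solution.* Let $x^0=0$. Once the method has produced $x^k$, choose a unit vector $e_k$ orthogonal to $x^0,\dots,x^k,e_0,\dots,e_{k-1}$. Let $L_k$ be the span of these vectors and $e_k$. Define

$$\beta_j=\rho^j\sqrt{1-\rho^2},\qquad h_k=\sum_{j\ge k}\beta_je_j,\qquad x^*=-h_0,\qquad \zeta_k=x^k+\sum_{j\le k}\beta_je_j.$$

Then $\|h_k\|=\rho^k$ and $x^k-x^*=\zeta_k+h_{k+1}$, where $\zeta_k\in L_k$ and $h_{k+1}\perp L_k$. Thus

$$Z_k:=\|x^k-x^*\|=\big(\|\zeta_k\|^2+\rho^{2k+2}\big)^{1/2}\ge\rho^k.$$

Note that $Z_k$ is known at step $k$. It remains to give answers that use only data available at step $k$, and to find one operator for which they are all admissible.

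We shall take $T^{-1}(u)=x^*+S(u)$, where

$$\|S(u)\|=\|u\|,\qquad S\text{ is }\tfrac\lambda2\text{-strongly monotone},\qquad S\text{ is }\sqrt2\text{-Lipschitz}.\tag{16}$$

Such a $T$ is maximal monotone, single-valued and Lipschitz continuous, and it satisfies (3). For a constant $K$ chosen below, call step $k$ *near* if $Z_k\le K\rho^k$, and *far* otherwise.

*Step 2: the answers.* At a near step, choose a unit vector $e\in L_k$ with $\langle\zeta_k,e\rangle=\sqrt{1-\rho^2}Z_k$. This is possible because $\|\zeta_k\|\ge\sqrt{1-\rho^2}Z_k$, with equality for $k=0$, and $\dim L_k\ge2$ for $k\ge1$. Then

$$x^k-x^*=Z_k\big(\sqrt{1-\rho^2}\,e+\rho f\big)\tag{17}$$

for a unit vector $f\perp e$. This is the configuration (11) scaled by $\sigma=Z_k/(N\sqrt{1-\rho^2})$. We return

$$(x^k-\sigma t^2e,\ \sigma Ve,\ \sigma^2\varepsilon),$$

which does not involve $f$.

Let $w^k=\sigma w$ and $q^k=\sigma q$. Their common norm is

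$$r_k=\omega\rho Z_k\in[\omega\rho^{k+1},K\omega\rho^{k+1}],\qquad \omega=\frac1{(1+\lambda^2)\sqrt{1-\rho^2}}\in[\tfrac13,2].\tag{18}$$

The answer is admissible provided that

$$S(w^k)=q^k.\tag{19}$$

Indeed, put $q'=S(w')$ in (7). By (16) and (19), $\|q'\|=\|w'\|$ and the square bracket is nonnegative. By (12), this is exactly the required enlargement inequality.

At a far step we return $(x^k-tv,\ v,\ s\|v\|^2/2)$, for a vector $v$ specified below. The second relation of (2) then holds with equality. By strong monotonicity, for every $u$,

$$\langle p-S(u),v-u\rangle\ge\tfrac\lambda2\|v-u\|^2-\|p-S(v)\|\,\|v-u\|\ge-\frac{\|p-S(v)\|^2}{2\lambda}.$$

So this answer is admissible provided that

$$\|\zeta_k+h_{k+1}-tv-S(v)\|\le\sqrt{\lambda s}\,\|v\|.\tag{20}$$

*Step 3: twists.* We shall obtain (19) from rotations whose angle depends on the radius, a familiar device in bi-Lipschitz geometry (cf. [7]). For an oriented plane, let $P$ be the orthogonal projection onto it, let $P^\perp=I-P$, and let $J$ be $P$ followed by the quarter turn. Put $U(\psi)=\cos\psi\,P+\sin\psi\,J+P^\perp$.

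Take disjoint spherical shells centered at $0$ and accumulating only there, and one plane for each shell. Take a continuous, piecewise smooth angle $\psi(r)\ge0$ that vanishes off the shells. The associated *twist* is $\Theta(u)=U(\psi(\|u\|))u$. It preserves norms. With $r=\|u\|$, $\hat u=u/r$ and the *slope* $\nu=r\psi'(r)$,

$$\Theta'(u)\xi=U(\psi)\xi+\nu\langle\hat u,\xi\rangle(\cos\psi\,J\hat u-\sin\psi\,P\hat u).\tag{21}$$

Consequently,

$$\begin{gathered}\|\Theta(u)-u\|\le\psi\|u\|,\qquad\|\Theta'-I\|\le\psi+|\nu|,\qquad\|\Theta'\|\le1+|\nu|,\\ \langle\Theta'\xi,\xi\rangle\ge(\cos\psi-|\nu|)\|P\xi\|^2+(1-|\nu|)\|P^\perp\xi\|^2.\end{gathered}\tag{22}$$

All the maps from which we build $S$ preserve norms and are locally Lipschitz away from $0$. They are Gâteaux differentiable off a family of spheres accumulating only at $0$. Bounds on derivatives can therefore be integrated along segments avoiding $0$, and they extend to other segments by continuity.

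*Step 4: the case $s\ge100$.* Take $K=2$. By Lemma 2, $\lambda\ge\gamma\ge0.98$, $\psi_0\le0.201$ and $\rho\le0.142$. For each near step, use its plane $(e,f)$ and the angle

$$\psi(r)=\psi_0-\tfrac25|\ln(r/r_k)|\qquad\text{for }|\ln(r/r_k)|\le\tfrac52\psi_0.$$

The shells are disjoint by (18), because $2\rho\exp(5\psi_0)<1$. Let $S$ be this twist. Then (19) holds. By (22), $S$ is $1.4$-Lipschitz and strongly monotone with modulus $0.58>\lambda/2$, so (16) holds.

At a far step take $v=\zeta_k/(1+t)$. The left side of (20) is at most $\rho^{k+1}+\psi_0\|v\|$. Since $\|\zeta_k\|\ge1.99\rho^k$ and $\rho(1+t)\le1.44\sqrt s$, this is at most $0.75\sqrt s\,\|v\|$. Hence (20) holds, and this case is complete.

*Step 5: the construction for $s<100$ and $\delta t^2\ge C_0$.* Now the tolerance in (20) may be too small to conceal $h_{k+1}$, so the operator must do so. We build $S$ from three maps. A twist $\Theta$ nearly gives (19), a map $\Phi$ supplies $h_{k+1}$ at far steps, and a small twist $\Xi$ makes (19) exact.

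Below, $C$ denotes absolute constants that do not depend on $\Lambda$. We first fix a large $\Lambda\ge10^5$ and put $K=100\Lambda$. We then take $C_0$ large in terms of $\Lambda$. By Lemma 2(ii), we may assume that $\gamma\ge0.9\lambda$, that $s\ge\lambda^3/4$, and that $\rho/\lambda$ is as small as we wish. Put

$$\ell_{k+1}=\Lambda^2\rho^{k+1}\ \text{ if step $k$ is near},\qquad \ell_{k+1}=\Lambda\rho^{k+1}\ \text{ if it is far}.$$

Then $3\ell_{j+1}<\ell_j$ for all $j\ge1$.

*The map $\Theta$.* At a near step, (17) gives

$$f=f_1+h_{k+2}/(\rho Z_k),\qquad f_1\in L_{k+1},\quad f_1\perp e.$$

The last term has norm at most $\rho$. Put $\tilde f=f_1/\|f_1\|$, so that $\|\tilde f-f_1\|\le\rho^2$. We use the plane $(e,\tilde f)$, which lies in $L_{k+1}$. Set $\psi(r_k)=\psi_0$, and continue $\psi$ on both sides until it reaches $0$, with slopes

$$\nu=\frac{\cos\psi-2\gamma/3}{1+2\cos\psi}\quad(r<r_k),\qquad \nu=-\frac13\quad(r>r_k).$$

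Call the resulting shell $A_k$. We claim that on $A_k$,

$$\langle\Theta'\xi,\xi\rangle\ge\big(\tfrac23\gamma+\tfrac16\cos^2\psi\big)\|P\xi\|^2+\tfrac23\|P^\perp\xi\|^2,\qquad r\cos\psi\ge\gamma r_k/C.\tag{23}$$

For $r<r_k$ we have $\frac19\cos\psi\le\nu\le\frac13$ and $\cos\psi-\nu=\frac23\gamma+2\nu\cos\psi$. So the first inequality follows from (22). Moreover $1/\nu\le\sec\psi+2\gamma\sec^2\psi+6$. Integrating from $\psi$ to $\psi_0$ gives $\ln(r_k/r)\le\ln(2\cos\psi/\gamma)+2+3\pi$, which is the second inequality.

For $r>r_k$ the second inequality is clear. For the first, use (21) together with

$$\langle\hat u,\xi\rangle\langle P\hat u,\xi\rangle\ge-\tfrac14\|P^\perp\xi\|^2,\qquad|\langle\hat u,\xi\rangle\langle J\hat u,\xi\rangle|\le\tfrac12\|\xi\|^2.$$

These follow from $X(X+Y)\ge-Y^2/4$ and from $\hat u\perp J\hat u$. They give the stronger lower bound $\frac56\cos\psi\,\|P\xi\|^2+\frac34\|P^\perp\xi\|^2$.

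The radii in $A_k$ lie between $\gamma r_k/C$ and $\exp(3\pi/2)r_k$. By (18) and the smallness of $\rho/\lambda$,

$$3\ell_{k+2}<r<\ell_{k+1}\qquad\text{on }A_k.\tag{24}$$

In particular the shells are disjoint. They define a twist $\Theta$ with $\|\Theta'\|\le4/3$.

*The map $\Phi$.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-3,3)$. For $r=\|u\|>0$ put

$$g(u)=\sum_{j\ge1}\beta_j\,\chi\Big(\frac{\langle u,e_j\rangle}{\Lambda\beta_j}\Big)\Big(1-\chi\Big(\frac r{\ell_j}\Big)\Big)e_j,\qquad \Phi(u)=\kappa(u)u+g(u).$$

Here $\kappa(u)>0$ is determined by $\|\Phi(u)\|=r$. Set $\Phi(0)=0$.

Let $i$ be the first index with $\ell_i<r$. Let $Q$ be the projection onto the closed span of $\{e_j\}_{j\ge i}$, and put $\varphi=\rho^i/r<1/\Lambda$. Only the terms with $j\ge i$ and $|\langle u,e_j\rangle|\le3\Lambda\beta_j$ contribute to $g$ and $g'$. Hence

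$$\|g\|\le\varphi r,\qquad|\langle u,g\rangle|\le3\Lambda\varphi^2r^2.$$

It follows that $\kappa$ is uniquely defined, that $|1-\kappa^2|\le C\Lambda\varphi^2$, and that $\langle\Phi(u),u\rangle\ge r^2/2$. Differentiating $\|\Phi(u)\|^2=\|u\|^2$ gives

$$\langle\Phi(u),u\rangle\,\kappa'\xi=(1-\kappa^2)\langle u,\xi\rangle-\kappa\langle g,\xi\rangle-\langle\Phi(u),g'\xi\rangle.\tag{25}$$

At most one of the factors $1-\chi(r/\ell_j)$ varies at a given radius, so $\|g'\|\le2/\Lambda$. Since $\Phi'\xi=\kappa\xi+(\kappa'\xi)u+g'\xi$, we conclude that

$$\|\Phi'-I\|\le C/\Lambda.\tag{26}$$

On $A_k$ we need a finer estimate. By (24), there $i=k+2$ and none of those factors varies. Therefore

$$\|g'\xi\|\le\|Q\xi\|/\Lambda,\qquad|\langle u,g'\xi\rangle|\le3\varphi r\|Q\xi\|.$$

Both $g$ and $g'\xi$ lie in the range of $Q$, so (25) gives $r|\kappa'\xi|\le C(\Lambda\varphi^2\|\xi\|+\varphi\|Q\xi\|)$.

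The plane of the twist on $A_k$ is orthogonal to the range of $Q$. Thus $Q\Theta'\xi=Q\xi$ and $\|Q\xi\|\le\|P^\perp\xi\|$. Evaluating $\Phi'$ at $\Theta(u)$, which also lies in $A_k$, we obtain

$$\begin{aligned}\langle(\Phi'-I)\Theta'\xi,\xi\rangle&\ge-C\Lambda\varphi^2\|\xi\|^2-C\varphi\|Q\xi\|\,\|\xi\|-\|Q\xi\|^2/\Lambda\\&\ge-C\Lambda\varphi^2\|\xi\|^2-2\|P^\perp\xi\|^2/\Lambda.\end{aligned}$$

By (18) and (23), $\varphi\le C(\rho/\lambda)\cos\psi$. So the coefficient $C\Lambda\varphi^2$ is at most $\frac1{100}\cos^2\psi$. Adding the first inequality of (23), and using $0.9\lambda\le\gamma$ and $\lambda\le1.03$, we get

$$\langle(\Phi\circ\Theta)'\xi,\xi\rangle\ge0.6\lambda\|\xi\|^2.\tag{27}$$

Off the shells, $\Theta'=I$, and (27) follows from (26). Also $\|(\Phi\circ\Theta)'\|\le\frac43(1+C/\Lambda)\le1.4$ wherever the derivative exists.

*The map $\Xi$.* At a near step, replace $f$ by $\tilde f$ in $w^k$ and $q^k$, and call the results $\tilde w$ and $\tilde q$. Then $\Theta(\tilde w)=\tilde q$. We have

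$$\langle q^k,f\rangle=\frac{\rho Z_k}{1+\lambda^2},\qquad\langle w^k,f\rangle=\lambda\langle q^k,f\rangle,\qquad\|h_{k+2}\|\le3\rho r_k.$$

It follows that

$$\|w^k-\tilde w\|\le2\lambda\rho r_k,\qquad\|q^k-\tilde q-h_{k+2}\|\le(\rho^2+3\lambda^2\rho)r_k.$$

Since $\tilde q\in L_{k+1}$, (24) gives $g(\tilde q)=h_{k+2}$. This vector is orthogonal to $\tilde q$, so $|1-\kappa(\tilde q)|\le9\rho^2$. As $\rho\le\lambda$, these estimates give

$$\|\Phi(\Theta(w^k))-q^k\|\le C\lambda\rho\,r_k.$$

Both vectors have norm $r_k$. So a plane rotation through an angle $\alpha_k\le C\lambda\rho$ takes the first to the second. Let $\Xi$ be the twist with these planes and the angles $\alpha_k(1-|\ln(r/r_k)|)$, on the shells $|\ln(r/r_k)|\le1$. These shells are disjoint because $K\rho$ is small. By (22),

$$\|\Xi'-I\|\le C\lambda\rho,\qquad\|\Xi(u)-u\|\le C\lambda\rho\|u\|.\tag{28}$$

Put $S=\Xi\circ\Phi\circ\Theta$. Then (19) holds by construction. Property (16) follows from (27), (28), the bound $1.4<\sqrt2$ and the smallness of $\rho$.

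*Step 6: the far answers in the second case.* Let step $k$ be far, and let $v\in L_k$ with $\|v\|\ge3\ell_{k+1}$. By (24), only twists from steps before $k$ can act on $v$, and their planes lie in $L_k$. So $\Theta(v)\in L_k$. In $g(\Theta(v))$, every term with $j>k$ then equals $\beta_je_j$. Hence

$$\Phi(\Theta(v))=G_k(v)+h_{k+1},\qquad G_k(v)\in L_k,\quad\|G_k(v)\|\le\|v\|.$$

The continuous map $G_k$ is determined by the data available at step $k$, because the tail enters $\kappa$ only through $\|h_{k+1}\|=\rho^{k+1}$. We may therefore use $G_k$ to choose the answer.

On the ball $\{v\in L_k:\|tv-\zeta_k\|\le\|\zeta_k\|/(t-1)\}$ we have

$$\frac{\|\zeta_k\|}{t-1}\ge\|v\|\ge\frac{Z_k}{2t}\ge\frac{50\Lambda\rho^k}{t}\ge3\ell_{k+1},$$

where the last inequality uses $\rho\le15/t$. So $v\mapsto(\zeta_k-G_k(v))/t$ maps this finite-dimensional ball into itself. Choose $v$ to be a fixed point, which exists by Brouwer's theorem.

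Then $\zeta_k+h_{k+1}-tv=\Phi(\Theta(v))$. By (28), the left side of (20) is at most

$$C\lambda\rho\|v\|\le\tfrac12\lambda^2\|v\|\le\sqrt{\lambda s}\,\|v\|.$$

Thus all answers are admissible. Together with Theorem 1, this gives $W_k=\rho^k$. □

**Remark.** For fixed $\delta$ and $t\to\infty$, Lemma 2 gives $\lambda\to1$, and so $\rho\sim\delta\sqrt{2/t}$. For the classical method, $\varepsilon=0$ and

$$\|p\|\le\|v\|\le(1+\delta)(\|z\|+\|p\|)/t.$$

Its factor is therefore at most $(1+\delta)/(t-1-\delta)$ when $t>1+\delta$. For example, take $\delta=1/2$ and $t=400$. The hybrid factor is about $0.502$, the optimal factor under (2) is about $0.0354$, and the classical factor is below $0.0038$. The gap between the last two is due to the enlargement, and no deterministic use of the answers removes it.

## 4 Linear convergence of a two-step method

Theorem 2 implies $W_2=W_1^2$ when $\delta t^2\ge C_0$. We show that this identity fails for small $\delta t^2$, where monotonicity between successive answers can be exploited.

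**Theorem 3** *There are absolute constants $\eta_0,t_0>0$ with the following property. Suppose that (3) holds, $t\ge t_0$ and $\delta t^2\le\eta_0$. For admissible answers at $x^0$ and $x^1$, let*

$$x^1=y^0,\qquad x^2=y^1+\tfrac12\mu^4(x^0-y^0).$$

*Then*

$$\|x^2-x^*\|^2\le\mu^4\Big(1-\frac1{6t^2}\Big)\|x^0-x^*\|^2.$$

*If $\dim\mathcal H\ge2$, then also $W_1\ge\mu$, and hence $W_2<W_1^2$.*

**Proof.** Put $\eta=\delta t^2\le1$ and $m=1+t^2=\mu^{-2}$. All implied constants are absolute.

For an admissible answer write $u=d/t$. By (2), $\|v-u\|\le\delta\|u\|$ and $\varepsilon\le\delta^2t\|u\|^2/2$. Lemma 1 with $\lambda=1/(2t)$ gives

$$\|p\|\le(1+O(1/t))\|u\|,\qquad t^2\|p\|^2\le t^2\|u\|^2+t\langle p,u\rangle+O(\eta)\|u\|^2.$$

Since $z=p+tu$ and $\langle p,v\rangle\ge-\varepsilon$, it follows that

$$m\|p\|^2\le\|z\|^2-t\langle p,u\rangle+O(\eta)\|u\|^2\le\|z\|^2+O(\eta)\|u\|^2.\tag{29}$$

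Index the two answers by $0$ and $1$. Then $z^1=p^0$ and $d^1=p^0-p^1$. The bound on $\|p\|$ gives $\|d^1\|=O(\|u^0\|)$, and so $m\|u^1\|^2=O(\|u^0\|^2)$.

The transportation formula of [3], with equal weights, states that any $v^i\in T^{\varepsilon_i}(y^i)$, $i=0,1$, satisfy

$$\langle v^0-v^1,y^0-y^1\rangle\ge-2(\varepsilon_0+\varepsilon_1).$$

Here $y^0-y^1=d^1$, so

$$t\langle u^0,d^1\rangle\ge\|d^1\|^2-O(\eta)\|u^0\|^2.\tag{30}$$

Now $x^2-x^*=p^1+tu^0/(2m^2)$. Apply the outer inequality of (29) to the second answer, the first inequality of (29) to the first answer, and then (30). This gives

$$\begin{aligned}m^2\|x^2-x^*\|^2&=m^2\|p^1\|^2+t\langle p^0-d^1,u^0\rangle+O(t^{-2})\|u^0\|^2\\&\le\|z^0\|^2-\|d^1\|^2+O(\eta+t^{-2})\|u^0\|^2.\end{aligned}$$

Take $t_0$ large and $\eta_0$ small. Then $(t-2)\|u^0\|\le\|z^0\|\le(t+2)\|u^0\|$. If $\|d^1\|\ge\|u^0\|/2$, the last expression is at most

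$$\|z^0\|^2-\tfrac15\|u^0\|^2\le\Big(1-\frac1{6t^2}\Big)\|z^0\|^2.$$

Otherwise, the bound $\|p^1\|\le(1+O(1/t))\|d^1\|/t$ gives directly

$$m\|x^2-x^*\|\le(t/2+O(1))\|u^0\|\le0.6\|z^0\|.$$

This proves the estimate in both cases.

Finally, let $x^0=0$, take orthonormal vectors $e,f$, and let $J$ be as in Step 3, with $Je=f$. Consider the two operators

$$T_\pm^{-1}(u)=x^*_\pm\pm Ju,\qquad x^*_\pm=-\mu(te\pm f).$$

Both are maximal monotone and satisfy (3), with $\|x^*_\pm\|=1$. Both admit the answer $(-t\mu e,\mu e,0)$ at $0$. Their zeros are $2\mu$ apart, so $W_1\ge\mu$. □

## 5 Concluding remarks

For $\delta\ge C_0(a/c)^2$ in infinite dimension, the number $\rho$ in (5) is the best linear factor that a deterministic method can guarantee under the test (2). The lower bound holds at all iterations on a single operator. It therefore also bounds the asymptotic rate under the local version of (3) used in [11, 13]. For large $c/a$, Theorems 2 and 3 together place the transition to the identity $W_k=W_1^k$ at tolerances of order $(a/c)^2$.

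Some questions remain. The constant $C_0$ given by our proof is very large, and only the range $\delta^2c/a\ge100$ is numerically explicit. We have not determined $W_k$ below the threshold. The step (9) requires a known modulus $a$. Finally, the lower bound does not cover randomized methods, fixed finite dimension, or parameters that vary between iterations.
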